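\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\def\0{\mathsf{0}}
\def\1{\mathsf{1}}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\RM{\mathrm{RM}}
\def\ii{\mathrm{i}}
\def\tO{\widetilde{O}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{One Trace Suffices for Almost Every First-Order Reed-Muller Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many deletion-channel traces it takes to reconstruct a typical codeword of the first-order Reed-Muller code of blocklength $n=2^m$. For every fixed, known deletion probability $q<1$ and all large $m$, the answer is one. Given a single trace, our algorithm recovers, with probability $1-e^{-\Omega(m^2)}$, any codeword whose coefficient vector does not contain $\lceil m^{1/7}\rceil$ consecutive zeros. This condition excludes a vanishing fraction of the code. The algorithm uses the locations of the runs in the trace to align the trace with the unknown codeword.
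\end{abstract}

\section{Introduction}
A trace of a binary sequence $x$ of length $n$ is what remains after each bit of $x$ is deleted independently with probability $q$. The trace reconstruction problem, formulated in this way by Batu et al.\ \cite{BKKM04}, asks for the number of independent traces needed to recover $x$.

For a worst-case $x$, Burudgunte et al.\ \cite{BVW26} recently showed that quasipolynomially many traces suffice (see also \cite{OAIupper}), while $n^{\Omega(\log\log n)}$ traces are necessary \cite{OAIlower}. For a uniformly random $x$, Rubinstein \cite{Rub22} gave an upper bound of $\exp((\log n)^{1/5+o(1)})$, and Chase \cite{Chase19} a lower bound of $(\log n)^{5/2-o(1)}$. One can also design codes whose codewords need few traces \cite{CGMR20,BLS20}. Rathore and Kashyap \cite{RK25} instead took a classical code, the first-order Reed-Muller code $\RM(m,1)$. They proved that, when $q=\frac12$, every codeword can be identified from the first bits and the numbers of runs of $\tO(n^2)$ traces.\footnote{Throughout, $\tO$ hides factors polynomial in $m=\log_2 n$.} Earlier, Dolecek and Anantharam \cite{DA07} had used the run structure of $\RM(m,1)$ to find a subcode that tolerates one deletion or repetition. Reed-Muller codes of constant rate have been studied on finite-state channels \cite{PKCR26}, but neither that regime nor that channel model covers our setting.

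We consider the average-case counterpart of the question in \cite{RK25}: how many traces does a \emph{typical} codeword of $\RM(m,1)$ need? We know of no earlier work on this question. Some codewords certainly cannot be decoded reliably from one trace. Deleting the first bit of $\0\1\0\1\cdots\0\1$, or the last bit of its complement, leaves the same word, so any single-trace decoder fails on one of these two with probability at least $q/2$. Nor are aperiodic codewords necessarily protected by edit distance: the Thue--Morse word and its complement both lie in $\RM(m,1)$, and they have a common subsequence of length $n-o(n)$ \cite{Bli20}. Nevertheless, we prove that one trace is enough for almost every codeword, the Thue--Morse word included, however close the constant $q$ is to $1$.

Like the average-case algorithms of \cite{PZ17,HPPZ19}, ours first aligns the trace with $x$ and then applies local tests. Those algorithms align by means of the fluctuations of a random sequence, whereas our codewords contain only $m+1$ random bits. We use runs instead. Informally, each variable that appears in the codeword's polynomial modulates the density of runs, with some period $2^j$ and an amplitude of order $2^{-j}$. Deletions randomize the phase of this modulation after about $4^j$ bits. Over such a stretch, the signal and the noise are both of order $2^j$, so no single scale gives a reliable reading. The key observation is that all the scales measure the \emph{same} drift, with nearly uncorrelated errors. Averaging $K$ of them divides the variance of the drift by $\Omega(K)$, after which two further scales keep the alignment error from accumulating at all.

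This paper makes two contributions. Theorem~\ref{thm:phase}, in Section~\ref{sec:runs}, shows that weighted run counts are noisy measurements of position in the codeword. Theorem~\ref{thm:main}, in Section~\ref{sec:main}, is the single-trace reconstruction result. Some of our tools are borrowed. Complex geometric weights on a trace come from \cite{DOS17,NP17}. Estimating frequency from lagged products \cite{Kay89} and tracking a phase through cycle slips \cite{Vit66} are classical in carrier synchronization. Our last step exploits Prouhet's vanishing moments \cite{AS99}.

\section{Notation and Preliminaries}
We fix $q\in(0,1)$, put $p=1-q$ and $n=2^m$, and take $m$ large. Implied constants depend only on $q$. An event holds \emph{with very high probability} (w.v.h.p.) if it fails with probability $e^{-\Omega(m^2)}$. We intersect $\mathrm{poly}(n)$ such events without comment, and all time indices in such statements are at most $n^2$. We write $\ii=\sqrt{-1}$, and an overline denotes complex conjugation.

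\subsection{First-Order Reed-Muller Codewords}
We write the bits $\0,\1$ as $+1,-1$, and number positions from $0$. The evaluation vector of $u_0+u_1\mathsf{x}_1+\cdots+u_m\mathsf{x}_m$, in lexicographic order, is then
$$
x_t=x_0\prod_j\epsilon_j^{\,t_j},\qquad t=\sum_j t_j2^j,\quad t_j\in\{0,1\},
$$
where $x_0=(-1)^{u_0}$ and $\epsilon_j=(-1)^{u_{m-j}}$ for $0\le j<m$. Setting $\epsilon_j=1$ for $j\ge m$ extends $x$ periodically to all $t\ge0$. Digit $j$ is \emph{active} if $\epsilon_j=-1$. With
$$
g=\lceil m^{1/7}\rceil,
$$
we call $x$ \emph{well-spread} if any $g$ consecutive digits among $0,\ldots,m-1$ include an active one. By the union bound, all but a fraction $m2^{-g}$ of the codewords are well-spread.

Let $\eta_j=\epsilon_0\cdots\epsilon_j$, with $\eta_{-1}=1$. A \emph{dyadic interval} is one of the form $[c2^j,(c+1)2^j)$. The following properties are immediate.
\begin{itemize}
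\item[(P1)] On every dyadic interval of length $2^j$, $x$ equals, up to sign, the coefficient sequence of $\prod_{k<j}(1+\epsilon_kz^{2^k})$.
\item[(P2)] Reversing this sequence multiplies it by $\eta_{j-1}$. If $t$ is an odd multiple of $2^j$, then $x_{t-1}x_t=\eta_j$.
\end{itemize}
Note also that $L_j:=\prod_{k<j}(1+\epsilon_kq^{2^k})=\Theta(1)$, uniformly in $j$ and $x$. We put $J=\lfloor m/4\rfloor$, and let $w$ be the sequence of period $2^J$ with $w_t=x_0x_t$ for $t<2^J$. It depends only on $\epsilon_0,\ldots,\epsilon_{J-1}$.

\subsection{The Deletion Process}
For the analysis, we pass the periodic extension of $x$ through the channel. Let $\sigma_0<\sigma_1<\cdots$ be the retained positions, and let $y_s=x_{\sigma_s}$. The observed trace consists of those $y_s$ with $\sigma_s<n$. A run ends at $s$ exactly when $y_sy_{s+1}=-1$.

The gaps $G_s=\sigma_{s+1}-\sigma_s$ are independent copies of a variable $G$ with $\Pr(G=\ell)=pq^{\ell-1}$ for $\ell\ge1$. If $|z|=1$, then $\E[z^{G-\ell};G\ge\ell]=pq^{\ell-1}/(1-qz)$. Hence, for any bounded function $a$,
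\begin{equation}
\E\,a(t+G)=(1-qz)\,\E\sum_{\ell=1}^{G}a(t+\ell)z^{G-\ell}. \label{eq:geo}
\end{equation}

\subsection{Freedman's Inequality}
Let $X_1,\ldots,X_N$ be real martingale differences, and let $u,v,\kappa>0$. Consider the event that some partial sum has absolute value at least $u$, while the conditional variances sum to at most $v$ and $\max_l|X_l|\le\kappa$. Its probability is at most
\begin{equation}
2\exp\bigl(-u^2/(2v+2\kappa u)\bigr). \label{eq:freedman}
\end{equation}
This is Freedman's supermartingale inequality \cite{Fre75}, applied to $\min(X_l,\kappa)$ and to $\min(-X_l,\kappa)$. For complex variables, we treat the real and imaginary parts separately.

\section{Weighted Run Counts in a Trace}\label{sec:runs}
We use the parameters
\begin{gather*}
j_0=\lceil m^{0.45}\rceil,\quad K=\lceil m^{0.3}\rceil,\\
\lambda=2^{j_0},\quad h=\lceil\lambda^{3/2}\rceil,\quad \rho=\lambda^{-1/5}.
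\end{gather*}
They are chosen so that $g=o(\sqrt K)$, $Kg=o(j_0)$ and $j_0^2=o(m)$. An active digit $j$ is \emph{usable} if $j_0\le j\le j_0+(K+6)g$. In that case, $2^j=\lambda^{1+o(1)}$.

Cut the trace into blocks of $h$ bits. Let $\cF_i$ be generated by $\sigma_0,\ldots,\sigma_{ih}$, and write $\E_i=\E[\,\cdot\mid\cF_i]$. With $\Delta=\sqrt{qh}/p$, define the normalized drift and its increments by
$$
S_i=(\sigma_{ih}-ih/p)/\Delta,\qquad \xi_i=S_{i+1}-S_i.
$$
The $\xi_i$ are i.i.d., with mean $0$ and variance $1$. Aligning the trace amounts to estimating the $S_i$.

Call a function $a$ of position \emph{local} if $a=O(1)$, and $a(t)-a(t')=O(q^{k/2})$ whenever $(x_t,\ldots,x_{t+k})=\pm(x_{t'},\ldots,x_{t'+k})$. A local function has period $n$, and $\av(a)$ denotes its average over a period. The main example is
$$
\mu(t)=\E[x_tx_{t+G}].
$$
Put $\mu_0=\av(\mu)$, $z_j=e^{2\pi\ii/2^j}$, and
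$$
\beta_j=\frac{2^j}{n}\sum_{t=0}^{n-1}\mu(t)z_j^{-t}.
$$
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:local}
Let $I$ be any finite interval of positions, and let $j$ be a usable digit.
\begin{itemize}
\item[(a)] If $a$ is local, then $\sum_{t\in I}a(t)=\av(a)|I|+O(m)$.
\item[(b)] We have $|\beta_j|=\Theta(1)$, and
$$\sum_{t\in I}(\mu(t)-\mu_0)z_j^{-t}=\beta_j2^{-j}|I|+O(m).$$
\item[(c)] Replacing $x$ by $w$ changes $\mu_0$ and $\beta_j2^{-j}$ by $O(2^{-J})$.
\end{itemize}
\end{lemma}

For a usable digit $j$, let
$$
\theta_j=2\pi\Delta/2^j=\lambda^{-1/4+o(1)},\qquad \zeta_j=(z_j^{-1}-q)/p.
$$
Then $\zeta_j\E[z_j^G]=1$ and $\zeta_j=1-2\pi\ii/(p2^j)+O(4^{-j})$. In particular, $|\zeta_j|^s=O(1)$ for $s\le h$. Our statistic for block $i$ is the weighted run count
$$
Z_{j,i}=\frac{2\pi\Delta}{\beta_jh}\,e^{-2\pi\ii\,ih/(p2^j)}\sum_{s=0}^{h-1}\zeta_j^s\,(y_{ih+s}\,y_{ih+s+1}-\mu_0).
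$$
In this formula, we use the values of $\mu_0$ and $\beta_j$ belonging to $w$. Thus $Z_{j,i}$ can be computed from the trace once $\epsilon_0,\ldots,\epsilon_{J-1}$ are known. Let $W_{j,i}=Z_{j,i}-\E_iZ_{j,i}$.

\begin{theorem}\label{thm:phase}
For $x\in\RM(m,1)$ and usable digits $j,k$, the following hold uniformly in $i$.
\begin{itemize}
\item[(a)] $\E_iZ_{j,i}=\theta_je^{\ii\theta_jS_i}+O(\theta_j^2)$.
\item[(b)] $\E_i|W_{j,i}|^8$ and $\E_i\xi_i^8$ are $O(1)$. Moreover, w.v.h.p., $W_{j,i}$ and $\xi_i$ are $\tO(1)$.
\item[(c)] $\E_i[W_{j,i}\xi_i]=O(\rho)$. If $j\ne k$, then $\E_i[W_{j,i}W_{k,i}]$ and $\E_i[W_{j,i}\overline{W_{k,i}}]$ are also $O(\rho)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}(c), using the true $\mu_0$ and $\beta_j$ changes $Z_{j,i}$ by at most $n^{-1/4+o(1)}$. All the error terms absorb this, so we use the true values. Condition on $\cF_i$, and renumber the trace so that the block starts at $\sigma_0=t$. Write $a=\mu-\mu_0$, $z=z_j$ and $\zeta=\zeta_j$. Let $\Sigma$ be the sum in the definition of $Z_{j,i}$. The factor in front of it has modulus $\Theta(h^{-1/2})$.

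For (a), consider
$$
H_s=\zeta^sz^{\sigma_s}\sum_{t<t'\le\sigma_s}a(t')z^{-t'}.
$$
From $\zeta\E[z^G]=1$ and \eqref{eq:geo}, we get
$$(1-qz)\,\E[H_{s+1}-H_s]=\zeta^{s+1}\,\E\,a(\sigma_{s+1}).$$
Since $\E\Sigma=\sum_{s<h}\zeta^s\E\,a(\sigma_s)$, it follows that $\E\Sigma=(1-qz)\E H_h+O(1)$. By Lemma~\ref{lem:local}(b),
$$
H_h=\zeta^hz^{\sigma_h}\beta_j2^{-j}(\sigma_h-t)+O(m).
$$
Now $\E[\zeta^hz^{\sigma_h}]=z^t$, $\E|\sigma_h-t-h/p|\le\Delta=o(2^j)$, and $1-qz=p+O(2^{-j})$. Therefore
$$
\E\Sigma=\beta_jh2^{-j}z^t+O(m).
$$
Substituting $t=ih/p+\Delta S_i$ gives (a), because $m/\sqrt h=O(\theta_j^2)$.

For (b) and (c), let $\Psi(t')=a(t')-p\sum_{0\le t''\le t'}a(t'')$, which is $O(m)$ by Lemma~\ref{lem:local}(a). Put
$$
N_s=y_sy_{s+1}-\mu_0+\Psi(\sigma_{s+1})-\Psi(\sigma_s).
$$
By \eqref{eq:geo} with $z=1$, the $N_s$ are martingale differences. Also, $N_s=O(G_s)$. Summation by parts shows that the $\Psi$ terms contribute $O(m(1+h2^{-j}))=O(\rho\sqrt h)$ to $\sum_s\zeta^sN_s$. Thus
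\begin{equation}
W_{j,i}=\frac{c_j}{\sqrt h}\sum_{s<h}\zeta_j^sN_s+O(\rho), \label{eq:W}
\end{equation}
with $c_j=O(1)$ nonrandom, while $\xi_i=\Delta^{-1}\sum_{s<h}(G_s-1/p)$. Part (b) follows from Burkholder's moment inequality and from \eqref{eq:freedman}, as all gaps are at most $m^2$ w.v.h.p.

By \eqref{eq:W}, each quantity in (c) has the form
\begin{equation}
O(h^{-1})\sum_{s<h}\omega^s\,\E\,v(\sigma_s)+O(\rho). \label{eq:cov}
\end{equation}
Here $\omega$ is one of $\zeta_j$, $\zeta_j\zeta_k$ and $\zeta_j\overline{\zeta_k}$, so $|1-\omega|=\lambda^{-1+o(1)}$. The function $v$ is the conditional expectation, given $\sigma_s$, of $N_s(G_s-1/p)$ or of $N_s^2$.

In both cases $v$ is local. Indeed, suppose that $x$ agrees up to sign on $\ell+1$ positions starting from each of two values of $\sigma_s$. For a given gap $G_s\le\ell$, the two values of $N_s$ then differ by $O(q^{\ell-G_s})$. Hence the two values of $v$ differ by $O((\ell+1)^2q^\ell)$.

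By \eqref{eq:geo} and Lemma~\ref{lem:local}(a), every partial sum of $\E\,v(\sigma_s)-\av(v)$ is therefore $O(m)$. Summing by parts, we bound the sum in \eqref{eq:cov} by
$$
O\bigl(|1-\omega|^{-1}+m+mh|1-\omega|\bigr)=\lambda^{1+o(1)}.
$$
This is $O(\rho h)$, which proves (c).
\end{proof}

\section{Single-Trace Reconstruction for $\RM(m,1)$}\label{sec:main}
We can now state our main result.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$. There is an algorithm that, given $q$, $m$ and one trace of any well-spread $x\in\RM(m,1)$, outputs $x$ with probability $1-e^{-\Omega(m^2)}$ as $m\to\infty$. It uses $\tO(n)$ arithmetic operations on real numbers. In particular, it recovers a uniformly random codeword with probability at least $1-m2^{-m^{1/7}}-e^{-\Omega(m^2)}$.
\end{theorem}

The proof has three parts. The total number of runs reveals $\epsilon_0,\ldots,\epsilon_{J-1}$, and hence $w$. On each dyadic interval of length $2^J$, which we call a \emph{segment}, $x$ equals $w$ or $-w$, so it remains to find one sign per segment. To do so, we need to know approximately where the bits of the trace came from. The following proposition provides this.

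\begin{proposition}\label{prop:align}
Let $x$ be well-spread, and let $\epsilon_0,\ldots,\epsilon_{J-1}$ be given. One can find a usable digit $b$, and compute from $y_0,\ldots,y_{ih}$ an estimate $\tau_i$, such that w.v.h.p.\ $|\tau_i-\sigma_{ih}|\le2^b/8$ for all $i\le n$.
\end{proposition}

Here $2^b=n^{o(1)}$, whereas the obvious estimate $ih/p$ has errors of order $\sqrt n$. We prove the proposition in Section~\ref{sec:align}, after deducing the theorem from it.

\subsection{Proof of Theorem~\ref{thm:main}}
The algorithm is as follows. The intervals in Step~1 and the statistics $D_i$ in Step~3 are defined in the proofs of the two claims below.

\smallskip
\noindent\textbf{Step 1:} Compute $Q=\sum_sy_sy_{s+1}$ over the observed trace. Take $\epsilon_0,\ldots,\epsilon_{J-1}$ to be the label of the level-$J$ interval containing $Q/(p^2n)$.

\smallskip
\noindent\textbf{Step 2:} Compute the estimates $\tau_i$ of Proposition~\ref{prop:align}.

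\smallskip
\noindent\textbf{Step 3:} For each segment, sum $D_i$ over those $i$ for which $\tau_i$ lies in the middle half of the segment. On that segment, output $w$ times the sign of the sum.

\smallskip
If a step cannot be carried out, the output is arbitrary. Each step takes $\tO(n)$ operations, as will be clear from its description. By the union bound, we may analyze Steps~2 and~3 as though they were given the true $\epsilon_0,\ldots,\epsilon_{J-1}$.

\begin{claim}\label{cl:low}
If $x$ is well-spread, then Step~1 is correct w.v.h.p.
\end{claim}
\begin{proof}
Positions $t<t'$ become adjacent in the trace with probability $p^2q^{t'-t-1}$. So, as in \cite[Theorem~1]{RK25}, $\E Q=p^2n\Lambda$, where
$$
\Lambda=\frac1n\sum_{0\le t<t'<n}q^{t'-t-1}x_tx_{t'}.
$$
Changing whether one bit is deleted changes $Q$ by at most $3$. Applying \eqref{eq:freedman} to the Doob martingale gives $Q/(p^2n)=\Lambda+\tO(n^{-1/2})$ w.v.h.p.

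By (P1) and (P2), the pairs with one position in each half of a given dyadic interval of length $2^{j+1}$ contribute $\eta_jL_j^2$ to the sum. Therefore
$$
\Lambda=\sum_{j<m}2^{-j-1}\eta_jL_j^2=\phi_0^{\epsilon_0}\circ\cdots\circ\phi_{m-1}^{\epsilon_{m-1}}(0),
$$
where $q_j=q^{2^j}$ and $\phi_j^\epsilon(\gamma)=\frac\epsilon2\bigl(1+(1+\epsilon q_j)^2\gamma\bigr)$. Let $I_j=[-\frac1{1+q_j},\frac1{1-q_j}]$. Direct substitution gives
\begin{align*}
\phi_j^{-1}(I_{j+1})&=\Bigl[-\tfrac1{1+q_j},\,-\tfrac{q_j}{1+q_j^2}\Bigr],\\
\phi_j^{+1}(I_{j+1})&=\Bigl[-\tfrac{q_j}{1+q_j^2},\,\tfrac1{1-q_j}\Bigr],
\end{align*}
the superscripts being the values of $\epsilon$. These two intervals tile $I_j$. Hence the $2^l$ \emph{level-$l$ intervals} $\phi_0^{\epsilon_0}\circ\cdots\circ\phi_{l-1}^{\epsilon_{l-1}}(I_l)$, labeled by their sign sequences, tile $I_0$. Each has length $2^{-l}L_l^2|I_l|=\Theta(2^{-l})$. Since $0\in I_m$, the one with the true label contains $\Lambda$.

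Both endpoints of $I_j$ are images of the right endpoint of $I_{j+1}$, and the right one is its image for $\epsilon=+1$. So a level-$(J+g+1)$ interval can touch an endpoint of its level-$J$ ancestor only if $\epsilon_{J+1}=\cdots=\epsilon_{J+g}=1$. As $x$ is well-spread, $\Lambda$ is at distance $\Omega(2^{-J-g})=n^{-1/4-o(1)}$ from the endpoints of its level-$J$ interval. This exceeds the error in $Q/(p^2n)$.
\end{proof}

\begin{claim}\label{cl:sign}
If $x$ is well-spread, then Step~3 finds the sign of every segment w.v.h.p.
\end{claim}
\begin{proof}
Let $r$ be the number of active digits below $b$. Then
$$
\prod_{j<b}(1+\epsilon_jz^{2^j})=(1-z)^r\sum_{\ell<2^b}P_\ell z^\ell,
$$
where the $P_\ell$ are integers between $0$ and $2^{b^2}$. Define $F(c2^b+\ell)=w_{c2^b}P_\ell$ for $c\ge0$ and $0\le\ell<2^b$, and $F=0$ at negative positions. With $\nabla$ denoting the backward difference, we have $\nabla^rF=w$. Since $w$ never vanishes, $F$ cannot vanish at $r+1$ consecutive nonnegative positions. Moreover, $F$ does not change sign within a dyadic interval of length $2^b$. As $b$ is active, it has opposite signs on the two halves of each dyadic interval of length $2^{b+1}$.

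We now define $D_i$. Renumber the trace so that block $i$ starts at $s=0$. Take the first $r+1$ dyadic intervals of length $2^{b+1}$ to the right of $\tau_i+2^b$, and number them $l=0,\ldots,r$. In the $l$-th, choose the half on which $F$ has sign $(-1)^{r-l}$. Let $M_l$ be the midpoint of that half, and put $s_l=\lfloor p(M_l-\tau_i)\rfloor$. Then $r<s_0<\cdots<s_r=O(b2^b)=o(h)$. Define $Y(s)=0$ for $0\le s<r$ and $\nabla^rY(s)=y_s$ for $s\ge r$. Our statistic is the divided difference
$$
D_i=\sum_{l=0}^r\frac{Y(s_l)}{\prod_{l'\ne l}(s_l-s_{l'})}.
$$
It is $\cF_{i+1}$-measurable. Since $|Y(s)|\le s^r$, we have $|D_i|\le2^{O(b^2)}$.

Suppose that $\tau_i$ lies in the middle half of a segment on which $x=\chi w$, with $\chi=\pm1$, and that $\tau_i$ is accurate to within $2^b/8$. Conditionally on $\cF_i$, the whole block comes from this segment w.v.h.p. So we may take $x=\chi w$ everywhere, at a cost of $e^{-\Omega(m^2)}$ in $\E_iD_i$.

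For any bounded $a$, \eqref{eq:geo} with $z=1$ gives
$$
\E_i(\nabla a)(\sigma_s)=p\,\E_i[a(\sigma_s)-a(\sigma_{s-1})],\qquad s\ge1.
$$
Put $f(s)=\E_iF(\sigma_s)$. Applying this identity $r$ times yields $\E_iy_s=\chi p^r\nabla^rf(s)$ for $s\ge r$. Hence $\E_iY-\chi p^rf$ is a polynomial of degree less than $r$, which the divided difference annihilates. Thus
\begin{equation}
\chi\,\E_iD_i=p^r\sum_{l=0}^r\frac{(-1)^{r-l}f(s_l)}{\prod_{l'\ne l}|s_l-s_{l'}|}. \label{eq:D}
\end{equation}

W.v.h.p., both $\sigma_{s_l-1}$ and $\sigma_{s_l}$ are within $2^b/4$ of $M_l$. Given $\sigma_{s_l-1}$, the integer $F(\sigma_{s_l})$ is nonzero with probability at least $pq^r$. It follows that
$$
(-1)^{r-l}f(s_l)\ge pq^r-2^{b^2}e^{-\Omega(m^2)}\ge pq^r/2.
$$
Every term of \eqref{eq:D} is therefore positive, and $\chi\E_iD_i\ge2^{-O(b^2)}$.

Recall that $b^2=o(m)$. By Proposition~\ref{prop:align}, w.v.h.p.\ all the $\tau_i$ are accurate, and $n^{1/4-o(1)}$ blocks are selected for each segment, all within the observed trace. Whether block $i$ is selected is determined by $\cF_i$. The conditional means of the selected $\chi D_i$ sum to at least $n^{1/4-o(1)}$. By \eqref{eq:freedman}, the actual sum differs from this by at most $n^{1/8+o(1)}$ w.v.h.p., so it is positive.
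\end{proof}

Claims~\ref{cl:low} and~\ref{cl:sign} together prove Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:align}}\label{sec:align}
Let $\cJ$ consist of the first $K$ active digits from $j_0$ onward. Choose active digits $j'$, $j''$ and $b$ such that each of $j'-\max\cJ$, $j''-j'$ and $b-j''$ lies in $[g,2g)$. Because $x$ is well-spread, these digits exist and are all usable. Put
$$
T'=\lceil\sqrt K/\theta_{j'}^2\rceil,\qquad T''=\lceil m^2/\theta_{j''}^2\rceil.
$$
A \emph{$T$-cell} is a set of block indices of the form $\{cT,\ldots,(c+1)T-1\}$. An \emph{estimate} is a real sequence $\widehat S_i$, with $\widehat S_0=0$, whose $i$-th term is computed from $y_0,\ldots,y_{ih}$. The trivial estimate $\widehat S_i=0$ accumulates an error variance of $1$ per block. The lemma below, proved in Section~\ref{sec:average}, reduces this to $O(1/K)$.

\begin{lemma}\label{lem:average}
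There are an estimate $\widehat S$ and real $\cF_{i+1}$-measurable variables $X_i$, with $\E_iX_i=0$, such that w.v.h.p.\ every $T'$-cell satisfies the following conditions.
\begin{itemize}
\item[(C1)] $X_i=\tO(1)$ throughout the cell.
\item[(C2)] The sum of $\E_iX_i^2$ over the cell is $O(T'/K)$.
\item[(C3)] On any initial part of the cell, the sum of $\widehat S_{i+1}-\widehat S_i-\xi_i-X_i$ is $o(1/\theta_{j'})$.
\end{itemize}
\end{lemma}

We improve an estimate $\widehat S$ by \emph{correcting} it at a usable digit $j$, with cell length $T$. For the $c$-th cell, compute
$$
\Gamma_c=\sum_{i=cT}^{(c+1)T-1}Z_{j,i}\,e^{-\ii\theta_j\widehat S_i}.
$$
Let $\varphi_0=0$, and let $\varphi_{c+1}$ be an argument of $\Gamma_c$ within $\pi$ of $\varphi_c$ (take $\varphi_{c+1}=\varphi_c$ if $\Gamma_c=0$). For $i$ in the $c$-th cell, put $\widehat S^+_i=\widehat S_i+\varphi_c/\theta_j$. This is again an estimate.

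Write $e_i=\theta_j(S_i-\widehat S_i)$. The \emph{swing} of cell $c$ is the maximum of $|e_i-e_{cT}|$ over $cT\le i\le(c+1)T$. The cell is \emph{calm} if its swing is at most $0.1$ and
\begin{equation}
\Bigl|\sum_{i=cT}^{(c+1)T-1}W_{j,i}\,e^{-\ii\theta_j\widehat S_i}\Bigr|\le0.1\,\theta_jT. \label{eq:calm}
\end{equation}

\begin{claim}\label{cl:lock}
Suppose that, in a stretch of consecutive cells, all swings are at most $H$ and at most $k$ cells are not calm. Then $S_i-\widehat S_i^+$ varies by $O((k+1)(H+1)/\theta_j)$ over the stretch.
\end{claim}
\begin{proof}
Let $d_c=e_{cT}-\varphi_c$. Throughout cell $c$, $\theta_j(S_i-\widehat S_i^+)$ is within $H$ of $d_c$. Also, $|d_{c+1}-d_c|$ is at most $\pi$ plus the swing of cell $c$.

If cell $c$ is calm, Theorem~\ref{thm:phase}(a) gives $|\Gamma_c/(\theta_jT)-\exp(\ii e_{cT})|\le0.2+o(1)$. Then $d_{c+1}$ is within $0.4$ of a multiple of $2\pi$. Consecutive calm cells yield the same multiple, since $\pi+0.1+0.8<2\pi$. So $d_c$ varies by $O(1)$ along any unbroken sequence of calm cells, however long. There are at most $k+1$ such sequences, and the claim follows.
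\end{proof}

First, correct the estimate of Lemma~\ref{lem:average} at digit $j'$, with cell length $T'$, to obtain $\widehat S^+$. By (C1)--(C3) and \eqref{eq:freedman}, all swings are $\tO(1)$ w.v.h.p. Call a $T'$-cell \emph{unlucky} in either of two cases:
\begin{itemize}
\item (C1) and (C2) hold in the cell, but a partial sum of its $X_i$ exceeds $0.05/\theta_{j'}$ in absolute value;
\item the $\tO(1)$ bound on $W_{j',i}$ from Theorem~\ref{thm:phase}(b) holds in the cell, but \eqref{eq:calm} fails.
\end{itemize}
In these two cases, the exponent in \eqref{eq:freedman} has order $K/(\theta_{j'}^2T')$ and $\theta_{j'}^2T'$, respectively. Both are $\Theta(\sqrt K)$. So, given everything before it, a cell is unlucky with probability $e^{-\Omega(\sqrt K)}$. W.v.h.p., every cell that is not unlucky is calm.

A $T''$-cell, together with the index following it, meets at most $2^{5g}$ of the $T'$-cells. The probability that $m^2$ of these are unlucky is at most
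$$
\bigl(2^{5g}e^{-\Omega(\sqrt K)}\bigr)^{m^2}=e^{-\Omega(m^2)},
$$
because $g=o(\sqrt K)$. By Claim~\ref{cl:lock}, w.v.h.p.\ $S_i-\widehat S_i^+$ varies by only $\tO(1/\theta_{j'})=o(1/\theta_{j''})$ over each such range.

Next, correct $\widehat S^+$ at digit $j''$, with cell length $T''$, to obtain $\widehat S^{++}$. We have just shown that all the swings are $o(1)$ w.v.h.p. Condition \eqref{eq:calm} also holds w.v.h.p., by \eqref{eq:freedman}, since $\theta_{j''}^2T''\ge m^2$. Hence \emph{every} cell is calm. As $S_0=\sigma_0/\Delta=o(1)$ w.v.h.p., Claim~\ref{cl:lock} gives $S_i-\widehat S_i^{++}=O(1/\theta_{j''})$ for all $i\le n$. Finally, $\tau_i=ih/p+\Delta\widehat S_i^{++}$ satisfies
$$
\tau_i-\sigma_{ih}=O(2^{j''})=o(2^b),
$$
which proves Proposition~\ref{prop:align}.

\section{Proof of Lemma~\ref{lem:average}}\label{sec:average}
For each $j\in\cJ$, we keep a moving average of past measurements, and compare each new measurement with it:
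\begin{gather*}
A_{j,0}=0,\qquad A_{j,i+1}=(1-\theta_j^2/2)A_{j,i}+\theta_jZ_{j,i},\\
U_{j,i}=\im\bigl(Z_{j,i}\overline{A_{j,i}}\bigr).
\end{gather*}
The estimate is defined by
$$
\widehat S_{i+1}-\widehat S_i=\frac1K\sum_{j\in\cJ}U_{j,i}.
$$

Unroll the recursion for $A_{j,i}$. The conditional means of the measurements contribute $O(1)$, and their centered parts form a martingale sum with total conditional variance $O(1)$. So, w.v.h.p., all the $A_{j,i}$, $W_{j,i}$ and $\xi_i$ are $\tO(1)$. The $\tO$ bounds below are pointwise bounds on this event; we do not condition on it.

\begin{proof}[Proof of (C1) and (C3)]
Fix $j$ and drop it from the notation. Put
$$
B_i=e^{-\ii\theta S_i}A_i,\quad C_i=B_i-1,\quad W_i^*=e^{-\ii\theta S_i}W_i.
$$
By Theorem~\ref{thm:phase}(a),
$$
B_{i+1}=e^{-\ii\theta\xi_i}\bigl((1-\theta^2/2)B_i+\theta^2+\theta W_i^*+O(\theta^3)\bigr).
$$
Since $\theta=O(\rho)$, parts (b) and (c) of that theorem give
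$$
\E_ie^{-\ii\theta\xi_i}=1-\tfrac{\theta^2}2+O(\theta^3),\quad \E_i[e^{-\ii\theta\xi_i}W_i^*]=O(\theta\rho).
$$
Hence, with $V_i=(B_{i+1}-\E_iB_{i+1})/\theta$,
\begin{align}
C_{i+1}&=(1-\theta^2)C_i+\theta V_i+\tO(\theta^2\rho), \label{eq:C}\\
V_i&=W_i^*-\ii\xi_iB_i+V_i'. \label{eq:V}
\end{align}
The error term in \eqref{eq:C} is $\cF_i$-measurable. The remainder $V_i'$ has $\E_iV_i'=0$, and by Taylor's theorem,
$$V_i'=O\bigl(\theta(1+|B_i|)(1+|\xi_i|+|W_i|)^2\bigr).$$

Theorem~\ref{thm:phase}(a) also gives
$$
U_i=-\theta\im C_i+\im\bigl(W_i^*\overline{B_i}\bigr)+\tO(\theta^2).
$$
We eliminate $\theta\im C_i$ by taking imaginary parts in \eqref{eq:C}, and then substitute \eqref{eq:V}. The result is
\begin{align}
U_i-\xi_i={}&\xi_i\re C_i+\im\bigl(W_i^*\overline{C_i}\bigr)-\im V_i' \notag\\
&+\theta^{-1}\im(C_{i+1}-C_i)+\tO(\theta\rho). \label{eq:U}
\end{align}

Let $X_i$ be the average, over $j\in\cJ$, of the first line on the right of \eqref{eq:U}. Then $\E_iX_i=0$, and (C1) holds. The sum of the second line over at most $T'$ consecutive steps is
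$$
\tO\bigl(\theta_j^{-1}+T'\theta_j\rho\bigr)=o(1/\theta_{j'}),
$$
because $2^g\le\theta_j/\theta_{j'}\le\lambda^{o(1)}$. This is (C3).
\end{proof}

\begin{proof}[Proof of (C2)]
By Theorem~\ref{thm:phase}(b),(c),
\begin{equation}
\E_iX_i^2=O(K^{-2})\Bigl(\Bigl|\sum_{j\in\cJ}C_{j,i}\Bigr|^2+\sum_{j\in\cJ}|C_{j,i}|^2\Bigr)+\tO(\rho). \label{eq:X}
\end{equation}
We must therefore show that the $C_{j,i}$ at different digits are only weakly correlated. For $j,k\in\cJ$, possibly equal, let $\Pi_i=C_{j,i}\overline{C_{k,i}}$ and $\nu=\theta_j^2+\theta_k^2$. By \eqref{eq:C},
$$
\E_i\Pi_{i+1}-\Pi_i=-\nu\Pi_i+\theta_j\theta_k\E_i\bigl[V_{j,i}\overline{V_{k,i}}\bigr]+\tO(\nu\rho).
$$
The martingale differences $\Pi_{i+1}-\E_i\Pi_{i+1}$ are $\tO(\sqrt\nu)$, with conditional variances $\tO(\nu)$. By \eqref{eq:freedman}, their sum over a $T'$-cell is $\tO(\sqrt{\nu T'})$ w.v.h.p. The differences $\Pi_{i+1}-\Pi_i$ telescope to $\tO(1)$.

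Let $\langle\cdot\rangle$ denote the average over the cell. Summing the last display over the cell, and dividing by $\nu T'\ge4^g$, we obtain
\begin{equation}
\langle\Pi_i\rangle=\frac{\theta_j\theta_k}{\theta_j^2+\theta_k^2}\bigl\langle\E_i[V_{j,i}\overline{V_{k,i}}]\bigr\rangle+\tO(2^{-g}). \label{eq:Pi}
\end{equation}

By \eqref{eq:V} and Theorem~\ref{thm:phase}(b),(c),
$$
\E_i|V_{j,i}|^2=|B_{j,i}|^2+O(1)\le\tfrac32|C_{j,i}|^2+O(1).
$$
Taking $k=j$ in \eqref{eq:Pi} gives $\langle|C_{j,i}|^2\rangle\le\frac34\langle|C_{j,i}|^2\rangle+O(1)$. Hence $\langle|C_{j,i}|^2\rangle$ and $\langle\E_i|V_{j,i}|^2\rangle$ are both $O(1)$. For general $k$, \eqref{eq:Pi} and the Cauchy--Schwarz inequality now give
$$
\bigl\langle C_{j,i}\overline{C_{k,i}}\bigr\rangle=O(2^{-|j-k|})+\tO(2^{-g}).
$$
These terms sum to $O(K)$ over all $j,k\in\cJ$. By \eqref{eq:X}, $\langle\E_iX_i^2\rangle=O(1/K)$, which is (C2).
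\end{proof}

\section{Conclusion}
We have shown that, for every fixed deletion probability and all large $m$, almost every codeword of $\RM(m,1)$ can be reconstructed from a single trace. The number of runs, which is the statistic of \cite{RK25}, supplies a quarter of the coefficients. The locations of the runs then align the entire trace to within $n^{o(1)}$ positions, and local sign tests supply the rest.

The result is asymptotic, and we make no claim about practical blocklengths. We have not optimized the exponent $1/7$, nor determined the smallest set of codewords that must be excluded. We also leave open whether one trace suffices for a typical codeword of $\RM(m,r)$ with fixed $r\ge2$. Property (P1), on which Lemma~\ref{lem:local} rests, fails for those codes.

\appendices
\section{Proof of Lemma~\ref{lem:local}}
Let $a$ be local. By (P1), its sums over any two dyadic intervals of the same length $2^v\le n$ differ by at most $\sum_kO(q^{k/2})=O(1)$. Each such sum is therefore $\av(a)2^v+O(1)$. Any interval is a disjoint union of whole periods and $O(m)$ dyadic intervals, which proves (a).

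For $v\ge j$, the factor $z_j^{-t}$ is the same on all dyadic intervals of length $2^v$. By the same argument, the sum of $(\mu(t)-\mu_0)z_j^{-t}$ over such an interval is $\beta_j2^{v-j}+O(1)$. Over any interval shorter than $2^j$, this sum is $O(m)$, by (a) and summation by parts. These two estimates give the formula in (b), once we know that $\beta_j=O(1)$.

Taking $v=J$ shows that $\mu_0$ and $\beta_j2^{-j}$ are within $O(2^{-J})$ of the corresponding averages over $[0,2^J)$. Since $x=\pm w$ on that interval, locality gives (c).

It remains to show that $|\beta_j|=\Theta(1)$. Let $k=\lceil2\log_2m\rceil$, which is less than $j$. Write each position $t<n$ as $t=c-1-\ell$, where $c$ is a multiple of $2^k$ in $(0,n]$ and $0\le\ell<2^k$. Split $\mu(t)=\E[x_tx_{t+G}]$ into three parts:
\begin{enumerate}
\item The part with $t+G<c$ depends only on $\ell$, by (P1). It contributes nothing to $\beta_j$.
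\item The part with $c\le t+G<c+2^k$ equals $pL_k\,q^\ell w_\ell\,x_{c-1}x_c$, by (P1) and (P2).
\item The rest is $O(q^{m^2})$.
\end{enumerate}
Since $\sum_{\ell<2^k}q^\ell w_\ell z_j^{\ell+1}=L_k+o(1)$, we obtain
$$
\beta_j=(pL_k^2+o(1))\,\frac{2^j}n\sum_cx_{c-1}x_c\,z_j^{-c}+o(1).
$$
By (P2), $x_{c-1}x_c=\eta_k+\sum_{k<v<m}(\eta_v-\eta_{v-1})\mathbf{1}[2^v\mid c]$. The sum of $z_j^{-c}$ over the multiples of $2^v$ in $(0,n]$ is $n2^{-v}$ if $v\ge j$, and $0$ otherwise. Hence
$$
\frac{2^j}n\sum_cx_{c-1}x_c\,z_j^{-c}=\sum_{v=j}^{m-1}(\eta_v-\eta_{v-1})2^{j-v}.
$$
The nonzero terms on the right alternate in sign and decrease in modulus. Because $j$ is active, the first has modulus $2$, and the next, if there is one, has modulus at most $1$. So the sum has modulus between $1$ and $2$, and $|\beta_j|=\Theta(1)$. \hfill$\square$

\end{document}
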